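\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newcommand{\tx}{\tilde{X}}
\newcommand{\ty}{\tilde{Y}}
\newcommand{\tl}{\tilde{L}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\te}{\tilde{\varepsilon}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Jmw}{J_{\rm MW}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{\bf The Price of an Unknown Error Distribution in Doubly Truncated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With complete data, the slopes of a linear model can be estimated asymptotically as well without knowing the error distribution as with it. Truncation of the response destroys this property. We show that under double truncation the total damage stays bounded as covariates are added. Suppose that the error is independent of the covariates and the truncation limits, that it has a positive density with finite Fisher information, and that the covariates have a finite nonsingular covariance matrix. Take as a unit the information that complete data carry about one standardized slope. Then the information lost by not knowing the error density, summed over all slopes, is at most two units, in every dimension and for every design. Examples show that the constant two cannot be lowered. With three or more covariates, the worst-case loss for a given density is one unit if and only if the density is log-concave. If the response is observed on a union of two intervals, the worst-case loss is unbounded in the dimension. These results determine how much the Mann-Whitney-type estimator can be improved. Its efficiency can be arbitrarily small in all directions, even for logistic errors. When its slope matrix is nonsingular and the limits are finite, we construct pairwise estimating equations that are unbiased under every error distribution and lose at most two units, in each fixed dimension, at the model to which they are tuned.
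\end{abstract}

\section{Introduction}

A response is doubly truncated if a subject enters the sample only when the response lies between a lower and an upper limit, which may vary between subjects. The quasar luminosities studied by Efron and Petrosian (1999) are a standard example. The correction for this selection depends on the shape of the error distribution. It is therefore important to know how much precision is given up by leaving that shape unspecified.

For complete data nothing is given up for the slopes, as shown by Stein (1956) and Bickel (1982). The situation changes under single truncation. Bhattacharya et al. (1983) and Honor\'e and Powell (1994) obtained distribution-free estimators from pairwise comparisons. Lai and Ying (1992) derived the information bound and estimators that attain it; see also Bickel et al. (1993) and Cosslett (2004). In general this information is smaller than its parametric counterpart. High-dimensional truncated regression was studied by Daskalakis et al. (2020), whose likelihood analysis takes the errors to be normal.

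For double truncation, Ying et al. (2020) introduced a Mann-Whitney-type estimator based on comparable pairs. Zheng et al. (2022) added an adaptive LASSO penalty, let the number of covariates diverge, and gave an oracle property. Their oracle knows which covariates are active, but it still uses the Mann-Whitney-type loss. A stronger oracle would also know the error density, and its Cram\'er-Rao bound limits any improvement of their asymptotic variance. Since the unknown density is an infinite-dimensional nuisance parameter that can interact with every slope, one might expect the attainable information to fall further behind that of the stronger oracle with each new covariate. We are not aware of an earlier dimension-free bound on this gap.

We prove such a bound and construct examples showing that it is sharp. Assume that the error is independent of the covariates and limits, that it has a positive density with finite Fisher information $\I$, and that the covariates are standardized. Then the difference between the information matrices with known and unknown density has trace at most $2\I$. No condition is placed on the truncation limits or on their dependence on the covariates. The sharp constant is one for single truncation and two for double truncation, and no finite constant exists for truncation to two intervals. With at least three covariates, the second limit raises the worst-case loss exactly when the density is not log-concave. The single truncation case is easy, because the relevant projections commute. For crossing intervals they do not, and we treat them with the cone decomposition of Moreau (1962). Its use in place of positive and negative parts is borrowed from the theory of higher-order elliptic equations (Gazzola et al., 2010). The proof involves only comparable pairs, so it also shows how to reweight the Mann-Whitney-type equation.

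Section 2 sets up the model and the two information matrices. Section 3 states the bound, the examples and the consequences for estimation. Section 4 evaluates the bound for two error distributions, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

\section{Notation, model specification, and information bounds}

Consider the model
\begin{equation*}
\ty=\beta^\top\tx+\te,
\end{equation*}
where $\tx$ is $p$-dimensional and the true value of $\beta$ is $\beta_0$. The truncation limits satisfy $-\infty\le\tl<\tR\le\infty$. The error has distribution function $F$ and density $f$, and is independent of $(\tx,\tl,\tR)$. We call the law of $(\tx,\tl,\tR)$ the design and treat it as unknown. Out of $\tn$ independent subjects, those with $\tl<\ty<\tR$ are recorded as $(Y_i,L_i,R_i,X_i)$, $i=1,\ldots,n$. Put $\alpha=\mathsf{P}(\tl<\ty<\tR)$. Single truncation means that $\tl\equiv-\infty$ or $\tR\equiv\infty$. We use two conditions.

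\medskip
\noindent{\it D1}. The density $f$ is positive and absolutely continuous on the real line, and $\I=\int f'^2/f<\infty$.

\noindent{\it D2}. The vector $\tx$ has mean zero and a finite nonsingular covariance matrix $\Sigma$.
\medskip

The centering in {\it D2} is a normalization, since a shift can be absorbed into $f$.

It is convenient to work on the quantile scale. Let
\[
U=F(\te),\qquad W=\big(F(\tl-\beta_0^\top\tx),\,F(\tR-\beta_0^\top\tx)\big),\qquad \psi=(f'/f)\circ F^{-1}.
\]
Then $U$ is uniform and independent of $(\tx,W)$, and a subject is recorded when $U$ falls in the window $W$. Let $H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We have $\|\psi\|^2=\I$ and $\int\psi=0$. For a set $B$ of Lebesgue measure $|B|$, let $H_B$ consist of the functions that vanish off $B$ and integrate to zero. The orthogonal projection onto $H_B$ is
\[
Q_Bg=(g-\bar g_B)1_B,
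\]
where $\bar g_B$ is the average of $g$ over $B$, and $Q_B=0$ if $|B|=0$. Define symmetric matrices $J$ and $J_*$ by
\begin{equation}\label{info}
J=\E\big[\tx\tx^\top\|Q_W\psi\|^2\big],\qquad
a^\top J_*a=\inf_{g\in H}\E\big\|Q_W(a^\top\tx\,\psi-g)\big\|^2 .
\end{equation}
In the positive semidefinite order, $0\preceq J_*\preceq J\preceq\I\Sigma$. The next statement is a standard projection calculation, which we include for completeness.

\begin{pro}\label{pro1}
Under {\it D1} and {\it D2}, the efficient information for $\beta$ in one recorded observation is $J/\alpha$ when $f$ is known and $J_*/\alpha$ when $f$ is unknown.
\end{pro}

Thus, when $J_*$ is nonsingular, the convolution theorem (van der Vaart, 1998, Chapter 25) shows that the limiting covariance of $\sqrt{\tn}(\hat\beta-\beta_0)$ is at least $J_*^{-1}\succeq J^{-1}$ for every regular estimator $\hat\beta$. We measure the price of not knowing $f$ by
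\[
\Delta=\tr\{\Sigma^{-1}(J-J_*)\}.
\]
This quantity is invariant under linear changes of the covariates. The obvious bound is $\Delta\le p\,\I$.

We also need a class of estimating functions. Let $e_i(\beta)=Y_i-\beta^\top X_i$, and let $w_i(\beta)$ be the interval $(L_i-\beta^\top X_i,R_i-\beta^\top X_i)$. A kernel is a bounded function $\kappa(e,e';w,w')$ that is antisymmetric in $(e,e')$ and vanishes unless $e,e'\in w\cap w'$, that is, unless the pair is comparable. By antisymmetry,
\[
G_\kappa(\beta)=\sum_{i\ne j}X_i\,\kappa\{e_i(\beta),e_j(\beta);w_i(\beta),w_j(\beta)\}
\]
has mean zero at $\beta_0$ under every error distribution, however the covariates are centered. The equation of Ying et al. (2020) corresponds to the kernel $\kappa_0$ that equals $\sgn(e-e')$ on comparable pairs. Write $\xi_{ij}(\beta)=(X_i-X_j)\kappa_0\{e_i(\beta),e_j(\beta);w_i(\beta),w_j(\beta)\}$. As in Zheng et al. (2022), let $A$ be the derivative of $-\E\xi_{12}(\beta)$ at $\beta_0$, and let $V=\E[\xi_{12}(\beta_0)\xi_{13}(\beta_0)^\top]$. When $A$ is nonsingular, the sandwich covariance of the Mann-Whitney-type estimator on the scale $\sqrt{\tn}$ is the inverse of
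\[
\Jmw=\alpha AV^{-1}A/4 .
\]
We verify in Appendix A.2 that $\Jmw\preceq J_*$.

\section{Main results on the loss of information}

\subsection{A dimension-free bound}

Two more scalars enter the bound:
\[
\I_T=\E\|Q_W\psi\|^2,\qquad d=\min\{\|\psi-\phi\|^2:\ \phi\in H\mbox{ is nonincreasing}\}.
\]
The first is the information about location that survives truncation. The second is zero exactly when $f$ is log-concave. The projection that defines $d$ is the antitonic score projection of Feng et al. (2024), who introduced it to study convex M-estimation with complete data. They call $\I-d$ the antitonic information. Since $\langle\psi,1_{(0,1/2)}\rangle=f\{F^{-1}(1/2)\}>0$, we always have $d<\I$.

\begin{thm}\label{thm1}
Assume {\it D1} and {\it D2}. For every $p$ and every design,
\[
\Delta\le\I-\I_T+d<2\I .
\]
If $f$ is log-concave, or if the truncation is single, then $\Delta\le\I-\I_T$.
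\end{thm}

For log-concave errors, then, all the slopes together lose no more through ignorance of $f$ than one location parameter loses through truncation. The theorem does not require the windows to overlap or $J_*$ to be nonsingular.

\subsection{Sharpness of the bound}

Let $\Delta_p(f)$ be the supremum of $\Delta$ over the $p$-dimensional designs that satisfy {\it D2} and have finite truncation limits.

\begin{thm}\label{thm2}
Let $p\ge3$, and consider densities satisfying {\it D1}.
\begin{enumerate}[i)]
\item If $f$ is log-concave, then $\Delta_p(f)=\I$. Otherwise $\I<\Delta_p(f)\le\I+d$.
\item For every $\theta\in[0,1]$ and $\epsilon>0$, there are a density with a bounded continuous derivative and a design satisfying {\it D2}, with finite limits and $\alpha>1-\epsilon$, such that
\[
|d/\I-\theta|<\epsilon\qquad\mbox{and}\qquad\Delta>(1+\theta-\epsilon)\,\I .
\]
\item For every $f$, the supremum of $\Delta$ over singly truncated designs satisfying {\it D2} is $\I$.
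\end{enumerate}
\end{thm}

Part ii) shows that neither the constant two nor the dependence on $d$ can be improved, even if the overall truncation percentage is small. The designs consist of groups of very unequal sizes. Two groups have crossing windows, and a steep part of $f$ lies in the short overlap. When $f$ is known, this feature helps to locate both groups. When $f$ is unknown, both contributions are lost.

The bound depends on each window being an interval. Formula (\ref{info}) and Proposition \ref{pro1} remain valid when each subject has a more general recorded truncation set, but Theorem \ref{thm1} does not.

\begin{thm}\label{thm3}
Suppose that the truncation sets may be unions of two intervals, and take suprema over $p$-dimensional designs satisfying {\it D2}.
\begin{enumerate}[i)]
\item For every $f$ satisfying {\it D1}, with median $m$, we have $\sup\Delta\ge2f(m)^2\lfloor\log_2(p+1)\rfloor$.
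\item The supremum of $\Delta/\I$ over designs and over log-concave densities satisfying {\it D1} equals $p$.
\end{enumerate}
\end{thm}

\subsection{A diverging number of covariates}

We return to intervals. When $J$ is nonsingular, the eigenvalues $\rho_1,\ldots,\rho_p\in[0,1]$ of $J^{-1}J_*$ are the semiparametric efficiencies in $p$ canonical directions, relative to an oracle that knows $f$.

\begin{cor}\label{cor1}
Assume {\it D1} and {\it D2}, and let $c>0$. If $J\succeq c\Sigma$, then
\[
\sum_{k=1}^p(1-\rho_k)\le\Delta/c\le2\I/c .
\]
If also $J_*\succeq c\Sigma$, then
\begin{equation}\label{risk}
p/\I\le\tr(\Sigma J^{-1})\le\tr(\Sigma J_*^{-1})\le\tr(\Sigma J^{-1})+2\I/c^2 .
\end{equation}
\end{cor}

In particular, at most $2\I/(c\epsilon)$ of the efficiencies are below $1-\epsilon$, however large $p$ is. The traces in (\ref{risk}) are the asymptotic lower bounds for the model error $\tn(\hat\beta-\beta_0)^\top\Sigma(\hat\beta-\beta_0)$. For fixed $f$ and $c$, their ratio is $1+O(1/p)$.

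Condition {\it C6} of Zheng et al. (2022) bounds the eigenvalues of $A$ and $V$ above and below. Suppose also that $\alpha$ is bounded away from zero and the eigenvalues of $\Sigma$ are bounded. Then $J_*\succeq\Jmw\succeq c\Sigma$ with $c$ independent of $p$, so the corollary applies. It applies equally to their oracle submodel, by taking $\tx$ to be the vector of active covariates.

\subsection{Improvement of the Mann-Whitney-type estimator}

With complete data, the Mann-Whitney estimator is fully efficient for logistic errors. Under double truncation it can lose almost all the information in every direction.

\begin{pro}\label{pro2}
Let $f$ be the logistic density. For every $\epsilon>0$ there is a law of $W$, supported on two windows with finite limits, with the following property. For every $p$ and every $\tx$ that satisfies {\it D2} and is independent of $W$, we have $J_*=J$ and $\Jmw=\rho J$, where $0<\rho<\epsilon$.
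\end{pro}

The truncation in this example becomes heavy as $\epsilon$ decreases. The loss is caused by the weights given to the comparable pairs, and other weights remove all but two units of it. Let $O$ be the open subset of $\mathbb{R}^6$ on which $e,e'\in w\cap w'$, with intervals identified with their endpoints. Let $\mathcal K$ be the class of infinitely differentiable kernels with compact support in $O$.

\begin{thm}\label{thm4}
Assume {\it D1} and {\it D2}, that the truncation limits are finite, and that $A$ is nonsingular. Fix $p$ and $\epsilon\in(0,1)$. There are kernels $\kappa_1,\kappa_2\in\mathcal K$ and matrices $C_1,C_2$, depending on $\beta_0$, $f$ and the design, such that $G=C_1G_{\kappa_1}+C_2G_{\kappa_2}$ has the following property. If $\hat\beta$ is obtained by one Newton step for $G=0$ from a root-$n$-consistent estimator, then $\sqrt{\tn}(\hat\beta-\beta_0)$ converges in distribution to $N(0,J_G^{-1})$, where
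\[
J_G\succeq(1-\epsilon)\Jmw\qquad\mbox{and}\qquad\tr\{\Sigma^{-1}(J-J_G)\}\le\I-\I_T+d+\epsilon .
\]
\end{thm}

This is a local efficiency statement. The function $G$ is unbiased under every error distribution, and the variance guarantee holds at the model used to choose it. If $\Jmw\succeq c\Sigma$ and $\epsilon$ is small, the proof of Corollary \ref{cor1} gives
\[
\tr(\Sigma J_G^{-1})\le\tr(\Sigma J^{-1})+2\I/c^2 .
\]
No regular estimator can go below $\tr(\Sigma J^{-1})$. Hence the possible reduction in asymptotic model error is determined up to an additive constant that does not depend on $p$.

\section{Numerical results}

The following values are evaluations of the bounds and involve no simulation.

First let the error be standard normal, with density $\phi_0$, so that $\I=1$ and $d=0$. Suppose that every subject is recorded with probability at least $a$, that is, $|W|\ge a$. Let $z$ be the normal quantile of order $(1+a)/2$. For every constant $t$, the variable $(\te-t)^2$ is stochastically at least as large as $\te^2$. Its integral over an event of probability at least $a$ is therefore at least $\int_{-z}^zx^2\phi_0(x)dx$. This gives
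\[
\|Q_W\psi\|^2\ge c=a-2z\phi_0(z).
\]
Hence $J\succeq c\Sigma$ and $\I_T\ge c$, and so $\sum_k(1-\rho_k)\le(1-c)/c$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Largest truncation probability $1-a$ & 0.1 & 0.2 & 0.3 & 0.4\\
\midrule
$c$ & 0.561 & 0.350 & 0.217 & 0.129\\
Upper bound on $\sum_k(1-\rho_k)$ & 0.79 & 1.86 & 3.62 & 6.77\\
\bottomrule
\end{tabular}
\end{center}

For example, suppose that there are 100 covariates and no subject has truncation probability above 30\%. Then the average of the $\rho_k$ exceeds 96\%, whatever the design.

For Cauchy errors, Feng et al. (2024) found $1-d/\I\approx0.878$. By Theorem \ref{thm2}, the worst-case loss for $p\ge3$ lies strictly between $\I$ and $1.13\,\I$.

\section{Concluding remarks}

Under {\it D1} and {\it D2}, an unspecified error density costs at most one unit of information with single truncation and at most two units with double truncation. Both constants are sharp, and there is no such bound for unions of two intervals. The loss of the Mann-Whitney-type estimator, in contrast, can be proportional to the number of covariates.

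Two questions remain. Theorems \ref{thm1} to \ref{thm3} concern information matrices in any dimension, whereas the limit in Theorem \ref{thm4} is taken with $p$ fixed and with kernels tuned to a given model. We have not studied data-driven kernels when $p$ grows with $n$. Also, for a given density that is not log-concave, we have located $\Delta_p(f)$ only within $(\I,\I+d]$.

\appendix

\section{Appendix}

\subsection{An inequality for intervals}

For an interval $K\subset(0,1)$, define the closed convex cone
\[
P_K=\Big\{h\in H_K:\ \int_0^th\ge0\mbox{ for all }t\Big\}.
\]

\begin{lem}\label{lem1}
Let $K_1,\ldots,K_N$ be intervals, let $h_k\in H_{K_k}$, and write $Q_{kl}=Q_{K_k\cap K_l}$. Then
\[
\Big\langle\psi,\sum_kh_k\Big\rangle^2\le(\I+d)\,\mathcal E(h),\qquad\mbox{where }\ \mathcal E(h)=\sum_{k,l}\|Q_{kl}h_k\|^2 .
\]
If the intervals are nested, $d$ may be omitted.
\end{lem}

\noindent{\it Proof}: {\it Step 1}. We claim that
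\begin{equation}\label{cone}
\Big\|\sum_kh_k\Big\|^2\le\mathcal E(h)\qquad\mbox{if $h_k\in P_{K_k}$ for all $k$}.
\end{equation}
If $B=K_k\cap K_l$ has positive length, then
\[
\langle h_k,h_l\rangle=\langle Q_{kl}h_k,Q_{kl}h_l\rangle+\frac1{|B|}\int_Bh_k\int_Bh_l .
\]
When one interval contains the other, one of the last two integrals is zero. Otherwise we may suppose that $K_k=(a,b)$ and $K_l=(a',b')$ with $a<a'<b<b'$. Then
\[
\int_Bh_k=-\int_0^{a'}h_k\le0,\qquad\int_Bh_l=\int_0^bh_l\ge0 .
\]
In all cases, including $|B|=0$, we obtain
\[
\langle h_k,h_l\rangle\le\tfrac12\|Q_{kl}h_k\|^2+\tfrac12\|Q_{kl}h_l\|^2 .
\]
Summing over $k$ and $l$ gives (\ref{cone}). For nested intervals the cones were not used, so the last assertion of the lemma follows from the Cauchy-Schwarz inequality.

{\it Step 2}. We split an arbitrary family into two families to which (\ref{cone}) applies, without increasing $\mathcal E$. Fix $k$, and consider the self-adjoint operator $\Lambda=\sum_lQ_{kl}$ on $H_{K_k}$. Since $Q_{kk}$ is the identity there, $1\preceq\Lambda\preceq N$.

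Applying $1-Q_{kl}$ to a function replaces its primitive on $K_k\cap K_l$ by the chord. A nonnegative primitive stays nonnegative, so $1-Q_{kl}$ maps $P_{K_k}$ into itself. The same is then true of $1-\Lambda/N=N^{-1}\sum_l(1-Q_{kl})$, and hence of
\[
\Lambda^{-1}=\frac1N\sum_{r\ge0}(1-\Lambda/N)^r .
\]

Let $h_k^+$ be the projection of $h_k$ onto $P_{K_k}$ in the inner product $\langle\Lambda\cdot,\cdot\rangle$, and let $h_k^-=h_k^+-h_k$. The optimality conditions for projection onto a cone are
\[
\langle\Lambda h_k^-,h_k^+\rangle=0,\qquad\langle\Lambda h_k^-,q\rangle\ge0\quad\mbox{for all }q\in P_{K_k}.
\]
The function $q=Q_{K_k}1_{(0,t)}$ belongs to $P_{K_k}$, and for this choice the second condition reads $\int_0^t\Lambda h_k^-\ge0$. Thus $\Lambda h_k^-\in P_{K_k}$, and therefore $h_k^-\in P_{K_k}$. The first condition gives
\[
\langle\Lambda h_k,h_k\rangle=\langle\Lambda h_k^+,h_k^+\rangle+\langle\Lambda h_k^-,h_k^-\rangle .
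\]
Doing this for each $k$ and summing, we find $\mathcal E(h)=\mathcal E(h^+)+\mathcal E(h^-)$.

{\it Step 3}. Put $s^\pm=\sum_kh_k^\pm$, and let $\phi$ be nonincreasing with $\|\psi-\phi\|^2=d$. The function $\phi$ is an $L^2$ limit of constants plus nonnegative combinations of the functions $1_{(0,t)}$. Since $s^-\in P_{(0,1)}$, this implies $\langle\phi,s^-\rangle\ge0$. By (\ref{cone}) and the Cauchy-Schwarz inequality,
\begin{align*}
\langle\psi,s^+-s^-\rangle&\le\langle\psi,s^+\rangle+\langle\phi-\psi,s^-\rangle\\
&\le\{\I\,\mathcal E(h^+)\}^{1/2}+\{d\,\mathcal E(h^-)\}^{1/2}\le\{(\I+d)\,\mathcal E(h)\}^{1/2}.
\end{align*}
Applying the same bound to $-h$ completes the proof.\qed

\medskip

From now on a prime on a random variable denotes an independent copy, and $\E'$ integrates over the primed variables only. Put $\Gamma=\I+d$ in general and $\Gamma=\I$ under single truncation. Let $\mathbb H$ be the Hilbert space of measurable $H$-valued functions $\varphi(W,W')$ such that $\varphi(W,W')\in H_{W\cap W'}$ and $\E\|\varphi(W,W')\|^2<\infty$. The next lemma is the dual form of Lemma \ref{lem1}.

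\begin{lem}\label{lem2}
There is $\varphi_*\in\mathbb H$ such that $\E'\varphi_*(W,W')=Q_W\psi$ almost surely and $\E\|\varphi_*(W,W')\|^2\le\Gamma$.
\end{lem}

\noindent{\it Proof}: Let $h_W\in H_W$ be a measurable function of $W$ with $\E\|h_W\|^2<\infty$. Apply Lemma \ref{lem1} to $N$ independent copies of $W$, which are nested under single truncation. Taking expectations and using Jensen's inequality gives
\[
N^2\{\E\langle\psi,h_W\rangle\}^2\le\Gamma\big\{N(N-1)\E\|Q_{W\cap W'}h_W\|^2+N\E\|h_W\|^2\big\}.
\]
Divide by $N^2$ and let $N\to\infty$. It follows that $Q_{W\cap W'}h_W\mapsto\E\langle\psi,h_W\rangle$ is a well-defined linear functional on a subspace of $\mathbb H$, with norm at most $\Gamma^{1/2}$. By the Riesz theorem it is represented by some $\varphi_*\in\mathbb H$ with $\E\|\varphi_*\|^2\le\Gamma$. Hence
\[
\E\big\langle\E'\varphi_*(W,W')-Q_W\psi,\ h_W\big\rangle=0
\]
for every $h$. The first argument lies in $H_W$, so we may take it as $h_W$ and conclude that it vanishes.\qed

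\subsection{Proofs of the main results}

\noindent{\it Proof of Proposition \ref{pro1}}: Consider paths that move $\beta$, multiply $f$ by $1+t\,g\circ F$, and multiply the design law by $1+tb$. Here $g$ is smooth on $[0,1]$, $b$ is bounded, and both have mean zero. Under {\it D1} and {\it D2} these paths are differentiable in quadratic mean for complete data. Such $g$ and $b$ are dense among all possible nuisance scores.

Conditioning on the fixed event $\{\tl<\ty<\tR\}$ preserves differentiability and recenters the scores. Up to constants, the scores for a recorded observation are therefore $-X\psi(U)$, $g(U)$ and $b(X,L,R)$. Projecting out the last family subtracts the conditional mean given $(X,L,R)$. Given these variables, a recorded $U$ is uniform on $W$. The first two scores thus become $-X(Q_W\psi)(U)$ and $(Q_Wg)(U)$. Both vanish when $U\notin W$, so their second moments under the recorded law are $1/\alpha$ times those under the complete-data law. Projecting the first off the closed span of the second gives (\ref{info}).\qed

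\medskip

In the remaining proofs we standardize so that $\Sigma$ is the identity, and expectations refer to the complete-data law. Put $\tx_0=1$, so that $\tx_0$ and the coordinates $\tx_1,\ldots,\tx_p$ are orthonormal. Let
\[
S_j=\tx_j(Q_W\psi)(U),\qquad S=(S_1,\ldots,S_p)^\top .
\]
Let $\Pi$ be the orthogonal projection onto the closure of $\{(Q_Wg)(U):g\in H\}$. Then $J=\E SS^\top$ and $J-J_*=\E(\Pi S)(\Pi S)^\top$. Since $\Pi S_0=S_0$ and $\E S_0^2=\I_T$,
\begin{equation}\label{trace}
\Delta+\I_T=\sum_{j=0}^p\E(\Pi S_j)^2 .
\end{equation}
For $\varphi\in\mathbb H$ and $0\le j\le p$, define
\[
D_j^\varphi=\{\E'\tx_j'\varphi(W',W)\}(U),\qquad
T_j^\varphi=\tx_j\{\E'\varphi(W,W')\}(U)-D_j^\varphi,
\]
and let $T^\varphi=(T_1^\varphi,\ldots,T_p^\varphi)^\top$. Bessel's inequality in the primed variables, applied for fixed $W$ and $U$, gives
\begin{equation}\label{bessel}
\sum_{j=0}^p\E(D_j^\varphi)^2\le\E\|\varphi(W,W')\|^2 .
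\end{equation}
Both $\varphi(W,W')$ and $\varphi(W',W)$ lie in $H_W$. By exchangeability,
\[
\E\big[T_j^\varphi\,(Q_Wg)(U)\big]=\E\big[\tx_j\langle\varphi(W,W'),g\rangle\big]-\E\big[\tx_j'\langle\varphi(W',W),g\rangle\big]=0 .
\]
Thus $\Pi T_j^\varphi=0$ whenever $T_j^\varphi$ is square integrable.

\medskip

\noindent{\it Proof of Theorem \ref{thm1}}: For the function $\varphi_*$ of Lemma \ref{lem2} we have $T_j^{\varphi_*}=S_j-D_j^{\varphi_*}$. This is square integrable, so $\Pi S_j=\Pi D_j^{\varphi_*}$. For $j=0$ this gives $\E(D_0^{\varphi_*})^2\ge\I_T$. By (\ref{bessel}),
\begin{equation}\label{main}
\Delta=\sum_{j=1}^p\E(\Pi S_j)^2\le\sum_{j=1}^p\E(D_j^{\varphi_*})^2=\E|S-T^{\varphi_*}|^2\le\Gamma-\I_T .
\end{equation}
All the assertions follow.\qed

\medskip

The examples share one construction. Given sets $W_0,\ldots,W_p$ of positive measure, assign a subject to group $k$ with probability $\mu_k$ proportional to $\eta^k$. Let $\tx$ be the standardized vector of indicators of groups $1,\ldots,p$. Give group $k$ the truncation set $\beta_0^\top\tx+F^{-1}(W_k)$, so that its window is $W_k$. Write $Q_k=Q_{W_k}$ and $v(B)=\|Q_B\psi\|^2$.

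\begin{lem}\label{lem3}
For $k=1,\ldots,p$, let $g_k\in H$ be constant on each of $W_0,\ldots,W_{k-1}$. Put $b_k=\langle Q_k\psi,g_k\rangle^2/\|Q_kg_k\|^2$, with $0/0=0$. As $\eta\to0$, we have $\alpha\to|W_0|$ and $\liminf\Delta\ge\sum_{k=1}^pb_k$.
\end{lem}

\noindent{\it Proof}: Identity (\ref{trace}) holds for arbitrary truncation sets. Its right side is unchanged if $\tx_0,\ldots,\tx_p$ are replaced by another orthonormal basis of their span. Taking the group indicators divided by $\mu_k^{1/2}$ gives
\[
\Delta+\I_T=\sum_{k=0}^p\ \sup_{g\in H}\frac{\mu_k\langle Q_k\psi,g\rangle^2}{\sum_l\mu_l\|Q_lg\|^2}.
\]
For $k\ge1$ take $g=g_k$. The terms with $l<k$ in the denominator vanish, and $\mu_l/\mu_k\to0$ for $l>k$. The $k$th summand therefore has lower limit at least $b_k$. For $k=0$ the choice $g=\psi$ gives a lower limit of at least $v(W_0)$. Finally, $\mu_0\to1$ implies $\I_T\to v(W_0)$ and $\alpha\to|W_0|$.\qed

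\medskip

Further groups can always be appended with $g_k=0$, so a lower bound obtained in this way holds in all higher dimensions. Below we write $\Psi(u)=\int_0^u\psi=f\{F^{-1}(u)\}$. This function is positive on $(0,1)$ and vanishes at both ends. It is concave exactly when $f$ is log-concave.

\medskip

\noindent{\it Proof of Theorem \ref{thm2}}: Take $0<u_0<u_1<u_2<u_3<1$, and put
\[
W_1=(u_0,u_2),\quad W_2=(u_1,u_3),\quad B=(u_1,u_2),\quad C=(u_0,u_3).
\]
Let $W_0$ be an interval disjoint from $C$, and let $W_3$ be an interval containing $W_0\cup C$. We take all endpoints in $(0,1)$, so the truncation limits are finite. The functions
\[
g_1=Q_1\psi,\qquad g_2=(\psi-\bar\psi_B)1_{(u_2,u_3)},\qquad g_3=(Q_3-Q_C-Q_0)\psi
\]
satisfy the hypothesis of Lemma \ref{lem3}. Since $Q_2g_2=(Q_2-Q_B)\psi$, we get
\[
b_1=v(W_1),\qquad b_2=v(W_2)-v(B),\qquad b_3=v(W_3)-v(C)-v(W_0).
\]
Letting $W_3$ increase to $(0,1)$ gives
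\begin{equation}\label{lower}
\Delta_p(f)\ge\I-v(W_0)+\delta,\qquad\delta=v(W_1)+v(W_2)-v(B)-v(C).
\end{equation}
The designs used here have $\alpha$ arbitrarily close to $|W_0|$. For any constant $\lambda$, put $r(K)=|K|^{-1}\{\int_K(\psi-\lambda)\}^2$. Then $v(K)=\int_K(\psi-\lambda)^2-r(K)$, and so
\begin{equation}\label{delta}
\delta=r(B)+r(C)-r(W_1)-r(W_2).
\end{equation}

i) The upper bounds come from Theorem \ref{thm1}. Shrinking $W_0$ and $C$ in (\ref{lower}) gives $\Delta_p(f)\ge\I$, which settles the log-concave case.

Suppose that $\Psi$ is not concave. By slightly lowering a suitable chord, we find an affine function $\ell$ and points $0<a<u_1<b<1$ such that $\Psi>\ell$ at $a$ and $b$, while $\Psi<\ell$ at $u_1$. Since $\ell(u_1)>0$, the function $\ell$ is positive at $0$ or at $1$. After reflecting the model if necessary, we may assume $\ell(1)>0=\Psi(1)$. Then $\Psi-\ell$ has zeros $u_0\in(a,u_1)$, $u_2\in(u_1,b)$ and $u_3\in(b,1)$. Take $\lambda$ to be the slope of $\ell$. Then $r(W_1)=r(C)=0$, and (\ref{delta}) becomes
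\[
\delta=\{\ell(u_1)-\Psi(u_1)\}^2\Big(\frac1{|B|}-\frac1{|W_2|}\Big)>0 .
\]
Shrinking $W_0$ in (\ref{lower}) gives $\Delta_p(f)>\I$.

ii) It suffices to treat $\theta<1$. Fix $0<\gamma<\min(\epsilon,1)/4$. Choose a continuous nonincreasing function $\psi_0$ on $[0,1]$ that is constant on $[\gamma,1]$ and has $\int\psi_0=0$ and $\|\psi_0\|=1$. For $0<t<\gamma$ let
\[
C=(\gamma,3\gamma),\qquad B=(2\gamma-t,2\gamma+t),\qquad W_0=(3\gamma,1-\gamma).
\]
Choose a continuous $\chi$, supported in $B$, with $\|\chi-|B|^{-1/2}1_B\|\le t$, and define
\[
\psi=(1-\theta)^{1/2}\psi_0+\theta^{1/2}\Big(\chi-\int\chi\Big).
\]
The primitive of $\psi_0$ is concave, vanishes at both ends and is not identically zero. It is therefore at least a positive multiple of $u(1-u)$. As $t\to0$ we have $\int|\chi|\to0$, so the primitive of $\chi-\int\chi$ is uniformly $o(1)\,u(1-u)$. For small $t$, the primitive $\Psi$ of $\psi$ thus lies between two positive multiples of $u(1-u)$. The formula $F^{-1}(u)=\int_{1/2}^u1/\Psi$ then defines a distribution on the whole line, with positive density $f=\Psi\circ F$. Its derivative $f'=(\psi\Psi)\circ F$ is bounded and continuous, and {\it D1} holds.

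As $t\to0$ we have $\I\to1$, and the choice $\phi=(1-\theta)^{1/2}\psi_0$ gives $\limsup d\le\theta$. The function $\psi$ equals a constant $\lambda$ on $W_0$, so $v(W_0)=0$. On $C$ we have $\psi-\lambda=\theta^{1/2}\chi$. Hence $r(B)\to\theta$, while the other three terms of (\ref{delta}) tend to zero. Thus $\delta\to\theta$. Comparing (\ref{lower}) with Theorem \ref{thm1} shows that $d\ge\delta$, so $d\to\theta$. Since $|W_0|>1-\epsilon$, the assertion follows from (\ref{lower}).

iii) Take $W_0=(1-t,1)$, $W_1=(t,1)$ and $g_1=(Q_1-Q_0)\psi$. Then $b_1=v(W_1)-v(W_0)\to\I$ as $t\to0$. Theorem \ref{thm1} gives the matching upper bound.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm3}}: i) Let $q=\lfloor\log_2(p+1)\rfloor$. Consider the $2^q-1$ dyadic subintervals $K$ of $(0,1/2)$ with lengths $2^{-1},\ldots,2^{-q}$. Let $K^0$ and $K^1$ be the halves of $K$. For $W_K$ we use one of the two sets
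\[
K^0\cup(K^1+\tfrac12),\qquad K^1\cup(K^0+\tfrac12).
\]
For each set, take the mean of $\psi$ on its left part minus the mean on its right part. These two differences average to $z_K=\bar\psi_K-\bar\psi_{K+1/2}$. Choose a set whose difference has absolute value at least $|z_K|$.

Let $g_K$ be the indicator of $K^0\cup(K^0+\frac12)$. Start with $W_0=(0,2^{-q-1})$, and order the sets $W_K$ by increasing $|K|$. Any other dyadic interval that is no longer than $K$ lies inside $K^0$ or is disjoint from it. Hence $g_K$ is constant on every earlier set. The two parts of $W_K$ each have measure $|K|/2$, and $g_K$ is the indicator of one of them on $W_K$. Thus $b_K\ge|K|z_K^2/4$.

For a fixed length, the values $|K|$ sum to $1/2$ and the $z_K$ have average $4\Psi(1/2)=4f(m)$. By Jensen's inequality the corresponding $b_K$ sum to at least $2f(m)^2$. There are $q$ lengths, and Lemma \ref{lem3} gives the result.

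ii) For $0<t<1/2$ let $\psi=(1_{(0,t)}-t)/\{t(1-t)\}^{1/2}$. This is the score of an asymmetric Laplace density, which is log-concave and satisfies {\it D1} with $\I=1$. Fix disjoint intervals $B_0,\ldots,B_p$ in $(1/2,1)$. Take $W_0=B_0$, and for $k\ge1$ take $W_k=(0,t)\cup B_k$ and $g_k=1_{B_k}$. Then
\[
b_k=\frac{|B_k|}{(t+|B_k|)(1-t)}\to1\qquad\mbox{as }t\to0 .
\]
Lemma \ref{lem3} and the bound $\Delta\le p\,\I$ complete the proof.\qed

\medskip

\noindent{\it Proof of Corollary \ref{cor1}}: If $D\succeq0$, then $\tr(MD)\le\|M\|_{\rm op}\tr D$ for every matrix $M$. Take $D=J-J_*$. The choice $M=J^{-1}$ gives the first assertion. The choice $M=J^{-1}J_*^{-1}$ gives $\tr(J_*^{-1}-J^{-1})\le\Delta/c^2$. The other inequalities follow from $J_*\preceq J\preceq\I\Sigma$.\qed

\medskip

It remains to connect the variables $T^\varphi$ with estimating equations. For a kernel $\kappa$, define $\varphi_\kappa\in\mathbb H$ by
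\[
\varphi_\kappa(W,W')(u)=\int_0^1\kappa\{F^{-1}(u),F^{-1}(u');F^{-1}(W),F^{-1}(W')\}\,du',
\]
and put $T_\kappa=T^{\varphi_\kappa}$. Let $\kappa(\beta)$ denote the kernel evaluated at the residuals and residual windows of two independent complete-data subjects.

\begin{lem}\label{lem4}
Assume {\it D1} and {\it D2}, and let $\kappa\in\mathcal K$ or $\kappa=\kappa_0$. Then $\tn^{-3/2}G_\kappa(\beta_0)$ converges in distribution to $N(0,\E T_\kappa T_\kappa^\top)$, and the derivative of $\E[\tx\kappa(\beta)]$ at $\beta_0$ is $\E T_\kappa S^\top$.
\end{lem}

\noindent{\it Proof}: A kernel vanishes unless both subjects are recorded, so $G_\kappa$ may be summed over all pairs of the $\tn$ subjects. By antisymmetry, the conditional mean of its symmetrized summand at $\beta_0$, given one subject, is $T_\kappa/2$. The first claim is then the central limit theorem for U-statistics with a square-integrable kernel (van der Vaart, 1998, Theorem 12.3).

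Now condition on the covariates $x,x'$ and the limits of two subjects. Let $q_\beta(y,y')=f(y-\beta^\top x)f(y'-\beta^\top x')$. Antisymmetry gives $\int\kappa(\beta)q_\beta=0$, and so
\[
\int\kappa(\beta)q_{\beta_0}=\int\kappa(\beta)(q_{\beta_0}-q_\beta).
\]
Since $f'$ is integrable, $\beta\mapsto q_\beta$ is differentiable in $L^1$, with Lipschitz constant $(|x|+|x'|)\int|f'|$. Also $\kappa(\beta)\to\kappa(\beta_0)$ boundedly and almost everywhere as $\beta\to\beta_0$. By dominated convergence the required derivative is
\[
\E\big[\tx\kappa(\beta_0)\{\tx\psi(U)+\tx'\psi(U')\}^\top\big]=\E\big[T_\kappa\tx^\top\psi(U)\big]=\E T_\kappa S^\top .
\]
The last equality holds because each coordinate of $T_\kappa$, as a function of $U$, lies in $H_W$.\qed

\medskip

For $\kappa_0$, passing to the recorded law gives
\[
\E T_{\kappa_0}S^\top=-\alpha^2A/2,\qquad\E T_{\kappa_0}T_{\kappa_0}^\top=\alpha^3V .
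\]
Hence $V$ is nonsingular whenever $A$ is, and $\Jmw$ is the covariance matrix of the projection of $S$ onto the span of the coordinates of $T_{\kappa_0}$. Since $\Pi T_{\kappa_0}=0$, it follows that $\Jmw\preceq J_*$.

\medskip

\noindent{\it Proof of Proposition \ref{pro2}}: Here $\psi(u)=1-2u$, and direct integration gives $\varphi_{\kappa_0}(W,W')=-Q_{W\cap W'}\psi$. Let $W$ equal one of two disjoint intervals $W_1,W_2$, with probabilities $\mu_1,\mu_2$. Put $v_k=v(W_k)=|W_k|^3/3$. Since $\tx$ is centered and independent of $W$, we have $\Pi S=0$ and $J_*=J=(\sum_k\mu_kv_k)\Sigma$. For the same reason $T_{\kappa_0}=-\mu_kS$ on the event $\{W=W_k\}$. Therefore $\Jmw=\rho J$ with
\[
\rho=\frac{(\sum_k\mu_k^2v_k)^2}{(\sum_k\mu_k^3v_k)(\sum_k\mu_kv_k)} .
\]
Take $\mu_2=\eta$, $|W_2|=1/2$ and $|W_1|=\eta^{2/3}$, with all endpoints in $(0,1)$. Then $\rho/\eta\to81/8$ as $\eta\to0$.\qed

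\medskip

\noindent{\it Proof of Theorem \ref{thm4}}: We first show that $T^{\varphi_*}$ and $T_{\kappa_0}$ lie in the $L^2$ closure of $\{T_\kappa:\kappa\in\mathcal K\}$. Let $\omega(W)=1+\E(|\tx|^2\mid W)$. Let $\mathbb H_\omega$ be the Hilbert space of those $\varphi\in\mathbb H$ for which
\[
\|\varphi\|_\omega^2=\E\big[\omega(W)\|\varphi(W,W')\|^2\big]<\infty .
\]
Jensen's inequality and (\ref{bessel}) give $\E|T^\varphi|^2\le2\|\varphi\|_\omega^2$.

Suppose that $\varphi\in\mathbb H_\omega$ is orthogonal to $\varphi_\kappa$ for all $\kappa\in\mathcal K$. Antisymmetrizing any $\zeta\in C_c^\infty(O)$ in its first two arguments gives a member of $\mathcal K$. Hence
\[
\E\Big[\omega(W)\{\varphi(W,W')(U)-\varphi(W,W')(U')\}\,\zeta\{\te,\te';F^{-1}(W),F^{-1}(W')\}\Big]=0 .
\]
The factor multiplying $\zeta$ is an integrable function of the arguments of $\zeta$, so it vanishes almost surely on $O$. Thus $\varphi(W,W')$ is constant on $W\cap W'$, and it is zero because it lies in $H_{W\cap W'}$. This proves that $\{\varphi_\kappa:\kappa\in\mathcal K\}$ is dense in $\mathbb H_\omega$.

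The closure therefore contains $T^\varphi$ for every $\varphi\in\mathbb H_\omega$, and in particular it contains $T_{\kappa_0}$. Next, $\varphi_t=\varphi_*1_{\{\omega(W)\le t\}}$ belongs to $\mathbb H_\omega$, and
\[
T_j^{\varphi_t}=S_j1_{\{\omega(W)\le t\}}-D_j^{\varphi_t}.
\]
By (\ref{bessel}) this converges in $L^2$ to $T_j^{\varphi_*}$ as $t\to\infty$. So the closure also contains $T^{\varphi_*}$.

By (\ref{main}) we can choose $\kappa_1\in\mathcal K$ with $\E|S-T_{\kappa_1}|^2\le\I-\I_T+d+\epsilon$. Since $A$ and $V$ are nonsingular, we can choose $\kappa_2\in\mathcal K$ with $T_{\kappa_2}$ so close to $T_{\kappa_0}$ that the projection of $S$ onto its coordinates has covariance at least $(1-\epsilon)\Jmw$. Let $T=C_1T_{\kappa_1}+C_2T_{\kappa_2}$ be the projection of $S$ onto the span of all $2p$ coordinates, and put $J_G=\E TT^\top=\E TS^\top$. Then
\[
J_G\succeq(1-\epsilon)\Jmw,\qquad\tr(J-J_G)=\E|S-T|^2\le\E|S-T_{\kappa_1}|^2 ,
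\]
which are the two stated inequalities.

By Lemma \ref{lem4} and linearity of the U-statistic projection, $\tn^{-3/2}G(\beta_0)$ converges in distribution to $N(0,J_G)$. Each summand of the derivative $\dot G(\beta)$ is continuous in $\beta$ and bounded by a constant multiple of the integrable variable $|\tx|(|\tx|+|\tx'|)$. By dominated convergence, its expected oscillation over a ball around $\beta_0$ tends to zero with the radius. Together with Lemma \ref{lem4} and the law of large numbers for U-statistics, this shows that $\tn^{-2}\dot G(\beta)\to J_G$ in probability, uniformly on any sequence of balls shrinking to $\beta_0$. Expanding $G$ between $\beta_0$ and the initial estimator now gives
\[
\sqrt{\tn}(\hat\beta-\beta_0)=-J_G^{-1}\tn^{-3/2}G(\beta_0)+o_p(1),
\]
and the stated limit follows.\qed

\section*{References}

\begin{enumerate}[{[}1{]}]
\item Bhattacharya, P. K., Chernoff, H., and Yang, S. S. (1983), Nonparametric estimation of the slope of a truncated regression, {\it The Annals of Statistics}, 11, 505-514.
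\item Bickel, P. J. (1982), On adaptive estimation, {\it The Annals of Statistics}, 10, 647-671.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993), {\it Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press, Baltimore.
\item Cosslett, S. R. (2004), Efficient semiparametric estimation of censored and truncated regressions via a smoothed self-consistency equation, {\it Econometrica}, 72, 1277-1293.
\item Daskalakis, C., Rohatgi, D., and Zampetakis, M. (2020), Truncated linear regression in high dimensions, arXiv:2007.14539.
\item Efron, B., and Petrosian, V. (1999), Nonparametric methods for doubly truncated data, {\it Journal of the American Statistical Association}, 94, 824-834.
\item Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024), Optimal convex M-estimation via score matching, arXiv:2403.16688.
\item Gazzola, F., Grunau, H.-C., and Sweers, G. (2010), {\it Polyharmonic Boundary Value Problems}, Lecture Notes in Mathematics 1991, Springer, Berlin.
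\item Honor\'e, B. E., and Powell, J. L. (1994), Pairwise difference estimators of censored and truncated regression models, {\it Journal of Econometrics}, 64, 241-278.
\item Lai, T. L., and Ying, Z. (1992), Asymptotically efficient estimation in censored and truncated regression models, {\it Statistica Sinica}, 2, 17-46.
\item Moreau, J.-J. (1962), D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires, {\it Comptes Rendus de l'Acad\'emie des Sciences}, 255, 238-240.
\item Stein, C. (1956), Efficient nonparametric testing and estimation, {\it Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1, 187-195.
\item van der Vaart, A. W. (1998), {\it Asymptotic Statistics}, Cambridge University Press, Cambridge.
\item Ying, Z., Yu, W., Zhao, Z., and Zheng, M. (2020), Regression analysis of doubly truncated data, {\it Journal of the American Statistical Association}, 115, 810-821.
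\item Zheng, M., Lin, C., and Yu, W. (2022), Variable selection in doubly truncated regression models (in Chinese), {\it Scientia Sinica Mathematica}, 52, 1433-1448. English version: arXiv:2110.10393.
\end{enumerate}

\end{document}
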